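# Optimal bounds for multinomial mixtures: a Jacobi-type inverse problem with arbitrary numbers of trials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Probability vectors are drawn independently from an unknown distribution $G$ on the $d$-dimensional simplex, and the $i$-th vector is seen only through $t_i$ multinomial trials. For every deterministic list $t_1,\dots,t_n$ this is an inverse problem with Jacobi eigenfunctions. We determine the minimax risk for estimating $G$ in each Wasserstein distance $W_q$, $1\le q<\infty$, up to constants depending only on $d$ and $q$. Nothing is assumed about $G$ or about the list. The errors at different scales add in squares when $q=1$, whereas only the largest one counts when $q>1$.

For binomial trials and mixing densities in a needlet Besov ball embedded in $L^\infty$, we also determine the $L^p$ risk, $1\le p<\infty$, for every list, up to a power of the logarithm of the rate. When the $t_i$ follow a power law, the resulting exponents are the three that Willer (2009) found in white noise.

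*Key words and phrases:* statistical inverse problems, minimax estimation, binomial mixtures, Wasserstein distance, needlets.

## 1. Motivation

Willer (2009) identified the minimax $L^p$ exponents of inverse problems whose singular functions are Jacobi polynomials. In that study the noise is Gaussian and white, the singular values decay like a power, the unknown function is smooth, and the bounds match up to logarithms. One would like to know whether these exponents govern actual samples, and what replaces them when the spectrum is irregular or the unknown object has no smoothness.

We answer these questions for a classical sampling problem. Each of $n$ individuals has a hidden probability vector $X_i$, drawn from $G$, and we see the outcome of $t_i$ trials with these probabilities. The model goes back to the theory of mental tests (Lord, 1969). It also describes ratings per product or word counts per document, where the $t_i$ may range over several orders of magnitude. The operators corresponding to different numbers of trials have the same Jacobi singular functions. The list $(t_i)$, which we call the *design*, shapes only the spectrum, and can make it decay polynomially, faster, or in steps.

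Our main result, Theorem 1, gives the exact order of the minimax risk over all distributions $G$, for every design, dimension and Wasserstein distance of finite order. Theorem 2 treats smooth densities and $L^p$ losses in dimension one. It leaves a logarithmic gap for part of the parameter range.

### 1.1 Relation to earlier work

The Wasserstein theory known to us concerns $W_1$ and a common number $t$ of binomial trials. Tian, Kong and Valiant (2017) obtained the rate $1/t$ for $t\lesssim\log n$. Vinayak, Kong, Valiant and Kakade (2019) obtained $\max\{1/t,(t\log n)^{-1/2}\}$ for $t$ up to nearly $n^{2/9}$, and Musco, Musco, Rosenblatt and Singh (2025) extended the range to nearly $n^{1/4}$. Theorem 1 removes the restrictions to equal $t_i$, to a range of $t$, to binomial trials and to $q=1$.

For smooth mixing densities, Jacobi expansions were used by Walter and Hamedani (1987). Lee, Baćak and Kennedy (2025) study kernel estimators with unequal numbers of trials, and Lee and Kennedy (2026) obtain minimax rates at a point over Hölder classes. Fathallah (2026) treats squared integrated loss in the related Poisson model.

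The case $q>1$ is delicate because $W_q$ is not given by a norm, and $G$ may have gaps at all scales. For deconvolution with polynomial ill-posedness $\nu>1/2$, the bounds of Dedecker, Fischer and Michel (2015) differ by a power of $n$ when $q>1$. Even for direct observations, the multiscale bounds of Fournier and Guillin (2015) carry a logarithm when $d=2q$; see also Niles-Weed and Berthet (2022). In our model no such logarithm occurs when $q>1$.

### 1.2 Tools used in the proofs

The upper bounds follow the wavelet–vaguelette principle of Donoho (1995), in the needlet form of Kerkyacharian, Petrushev, Picard and Willer (2007). Three ingredients are added.

- The unbiased estimator of a localized polynomial of degree $k$ from $t$ trials is itself localized, at the cost of a factor $Ce^{Ck^2/t}$ (Lemma 1). Vinayak et al. (2019) use a global bound of this kind, with an additional power of $t$.
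- A multiscale bound for $W_q^q$ holds in which the locally available mass is *subtracted* from the local discrepancy (Theorem 3). Its proof uses inf- and sup-convolutions in the manner of Lasry and Lions (1986). The comparison of $W_q^q$ with smooth test functions goes back, on the line, to Rio (1998).
- Local mass cannot be missing at many scales, because each occurrence lowers the integral of the square root of the local density (Lemma 3). This removes the logarithm.

For $q=1$ we use the Fourier bound of Bobkov and Ledoux (2021), whose Chebyshev form appears in Musco et al. (2025). The matching lower bound adapts the truncation argument of Ambrosio, Stra and Trevisan (2019) for the theorem of Ajtai, Komlós and Tusnády (1984).

Section 2 states the results and Section 3 collects the tools. The rates are proved in Section 4, and the three ingredients above in the Appendix.

## 2. Main results

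### 2.1 Model and assumptions

Let $S=\{x\in[0,1]^d:x_1+\dots+x_d\le1\}$, and let $X_1,\dots,X_n$ be independent with law $G$ on $S$. Given these vectors, the observations $Y_i$ are independent. Each $Y_i$ holds the first $d$ counts of a multinomial variable with $t_i$ trials and probabilities $(X_i,1-\sum_mX_{i,m})$.

The numbers $t_i\in\{1,2,\dots\}\cup\{\infty\}$ are known and deterministic, and $t_i=\infty$ means that $Y_i=X_i$. We write $p_t(y|x)$ for the multinomial probabilities and put $K_tG(y)=\int p_t(y|x)\,dG(x)$.

The design enters the results only through the nonincreasing function
$$I(k)=\sum_{i:\,t_i\ge k}\exp(-k^2/t_i),\qquad k\ge1 .$$
It is the effective number of observations at frequency $k$. We set $1/0=\infty$. The constants $c$, $C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$, on the design or on $G$.

### 2.2 Minimax rates

Let $W_q$ be the Wasserstein distance of order $q$ for the Euclidean metric, and put
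$$R_q=\inf_{\hat G}\sup_G\ \mathbb E\,W_q^q(\hat G,G),\qquad e_j=2^{-jq}\min\Big\{1,\Big(\frac{2^{jd}}{I(2^j)}\Big)^{1/2}\Big\},\quad j\ge0 .$$
The supremum runs over all probability measures on $S$.

**Theorem 1.** *For all $d\ge1$, $1\le q<\infty$, $n\ge1$ and every design,*
$$R_1\asymp\Big(\sum_{j\ge0}e_j^2\Big)^{1/2},\qquad R_q\asymp\sup_{j\ge0}e_j\quad\text{if }q>1 .$$
*The constants depend only on $d$ and $q$.*

The upper bounds are attained by minimizing a convex criterion that requires no knowledge of $G$.

Now let $d=1$, and let $\mu$ be the probability measure proportional to $x^\alpha(1-x)^\beta dx$, where $\alpha,\beta>-1/2$. Let $\mathcal F$ be the set of probability densities with respect to $\mu$ in the needlet Besov ball $B^s_{\tau,r}(M)$, which is recalled in Section 3.4. For $G=f\mu$, put
$$R(\mathcal F,p)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^p_{L^p(\mu)} .$$
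With $m,l,k$ ranging over real numbers, define
$$\rho=\max_{\gamma\in\{\alpha,\beta\}}\ \sup_{1\le m\le l\le k}(mv)^{1/p}\min\Big\{\frac1{\sqrt{vI(k)}},\ \frac{k^{-s}}{(mv)^{1/\tau}}\Big\},\qquad v=\frac1k\Big(\frac lk\Big)^{2\gamma+1}.\tag{1}$$
Each term describes $m$ needlets of frequency $k$, placed about $l$ cells from an endpoint.

**Theorem 2.** *Let $1\le p<\infty$, $1\le\tau,r\le\infty$, $M>0$ and $s>D/\tau$, where $D=2+2\max(\alpha,\beta)$. For every design,*
$$\rho^p\lesssim R(\mathcal F,p)\lesssim\rho^p\,[\log(e+1/\rho)]^{2p+2}.$$
*If $p\le\min(2,\tau)$, the logarithm can be dropped and $\rho\asymp\sup_{k\ge1}\min\{\sqrt{k/I(k)},\,k^{-s}\}$. The constants depend only on $\alpha,\beta,p,s,\tau,r,M$.*

### 2.3 Comparison with the white noise model

Heavy-tailed designs produce the polynomial spectrum assumed by Willer (2009).

**Corollary 1.** *Fix $\nu>0$, on which the constants may now depend. Let $n\ge2$ and $t_i=\lceil(n/i)^{1/\nu}\rceil$. Then*
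$$R_q^{1/q}\asymp n^{-1/\max(2q,\,2\nu+d)},$$
*except when $q=d=1$ and $\nu=1/2$, where $R_1\asymp\sqrt{\log n/n}$. In the setting of Theorem 2, $\rho\asymp n^{-\zeta/2}$, where*
$$\zeta=\min\Big\{\frac s{s+\nu+\frac12},\ \min_{\gamma\in\{\alpha,\beta\}}\frac{s-2(1+\gamma)(\frac1\tau-\frac1p)}{s+\nu+2(1+\gamma)(\frac12-\frac1\tau)}\Big\}.$$

This $\zeta$ is Willer's exponent for the noise level $n^{-1/2}$. The two endpoint regimes therefore occur in ordinary count data. The exceptional value $\nu=1/2$ is also the degree of ill-posedness of Wicksell's problem.

*Proof.* Comparison with an integral gives $I(k)\lesssim nk^{-2\nu}$. Counting the indices with $t_i\ge k^2$ gives the reverse bound when $k^{2\nu}\le n$. For larger $k$, both $I(k)$ and $nk^{-2\nu}$ are $O(1)$, and they do not affect the order of the minima in $e_j$ and in (1). We may thus replace $I(k)$ by $nk^{-2\nu}$, and the claim on $R_q$ follows.

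In (1), use $\min(a,b)\le a^\zeta b^{1-\zeta}$. The result is $n^{-\zeta/2}$ times a monomial in $m,l,k$. It suffices to bound this monomial by one in the three extreme cases $m=l=k$; $m=l=1$; and $m=1$, $l=k$.

In the first case the exponent of $k$ is $\zeta(s+\nu+\frac12)-s\le0$. In the other two it is
$$\zeta(s+\nu)-s+D'\Big(\frac\zeta2+\frac{1-\zeta}\tau-\frac1p\Big),$$
with $D'=2+2\gamma$ and $D'=1$ respectively. This affine function of $D'$ is nonpositive at $0$ and at $2+2\gamma$, hence also at $1$.

For the lower bound, take the case that attains the minimum defining $\zeta$, and choose $k$ to balance the two terms in (1). ∎

### 2.4 Application to equal numbers of trials

**Corollary 2.** *If all $t_i$ equal $t<\infty$, then*
$$R_q^{1/q}\asymp n^{-1/(2q)}+n^{-1/d}+\frac1t+\frac1{\sqrt{t\log(e+nt^{-d/2})}},$$
*with the additional term $\sqrt{\log(2\min(n,t))/n}$ when $d=2$ and $q=1$.*

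*Proof.* The inequality $k^d\le I(k)$ holds up to a frequency
$$k_*\asymp\min\Big\{t,\ n^{1/d},\ \sqrt{t\log(e+nt^{-d/2})}\Big\},$$
where we put $k_*=1$ if it never holds. The scales above $k_*$ contribute $k_*^{-q}$.

Below $k_*$ we have $e_j\asymp n^{-1/2}2^{j(d/2-q)}\exp(4^j/(2t))$. The exponential is bounded while $4^j\le Ct$, and afterwards the $e_j$ increase geometrically. Hence only the first and last scales matter, unless $q=1$ and $d=2$. In that case the sum also contains about $\log(2\min(n,t))$ terms with $e_j\asymp n^{-1/2}$. ∎

When all $t_i=\infty$, the empirical distribution $G_n$ minimizes our criterion. The proof then gives $\mathbb EW_q^q(G_n,G)\lesssim n^{-1/2}$ for $d=2q\ge3$, uniformly over distributions on $S$.

## 3. Construction and properties of localized polynomials

### 3.1 The singular value decomposition

Let $\mu$ be a Dirichlet distribution on $S$ whose parameters have sum $a\ge1$. For a finite signed measure $\sigma$, put $|\sigma|_l^2=\sum(\int\varphi\,d\sigma)^2$, where $\varphi$ runs over an orthonormal basis of the orthogonal polynomials of degree $l$ in $L^2(\mu)$. For finite $t$,
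$$\sum_y\frac{K_t\sigma(y)^2}{K_t\mu(y)}=\sum_{l\ge0}\lambda_l(t)|\sigma|_l^2,\qquad \lambda_l(t)=\prod_{u=0}^{l-1}\frac{t-u}{t+a+u}.\tag{2}$$

This is the spectral decomposition of the Bernstein–Durrmeyer operator; see Derriennic (1985) and Diaconis, Khare and Saloff-Coste (2008). Indeed, the symmetric kernel $\sum_yp_t(y|x)p_t(y|x')/K_t\mu(y)$ maps a monomial of degree $l$ to $\lambda_l(t)$ times itself, plus terms of lower degree.

We have $\lambda_l(t)=0$ for $l>t$. For $u<t$, the factor of index $u$ is at most $\exp(-\frac{2(2u+1)}{2t+1})$. Therefore
$$\lambda_l(t)\le e^{-k^2/t}\,\mathbf 1\{k\le t\}\qquad\text{for }l\ge2k.\tag{3}$$

Let $\mathcal K(G,G')$ be the Kullback divergence between the laws of the whole sample. Suppose that $f\ge1/2$ and $f+h$ are densities, and that $h$ is orthogonal to all polynomials of degree less than $2k$. Bounding each divergence by the $\chi^2$ divergence, we get from (2) and (3) that
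$$\mathcal K((f+h)\mu,f\mu)\le2I(k)\|h\|_{L^2(\mu)}^2 .\tag{4}$$
The terms with $t_i=\infty$ are bounded directly.

### 3.2 Unbiased estimation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry its flat distance and its normalized measure $dz$. Put $x(\theta)=(\sin^2(\theta_m/2))_{m\le d}$, and let $\theta(x)\in[0,\pi]^d$ be the inverse map.

Let $G^\circ$ be the law of $\theta(X)$, $X\sim G$, after independent random signs are attached to the coordinates. The map $x(\cdot)$ is a contraction and sends $G^\circ$ to $G$. Thus
$$W_q(G,H)\le W_q(G^\circ,H^\circ).\tag{5}$$

Fix $L$. A positive function $w$ on $\mathbb T^d$ is *$k$-moderate* if $w(\theta')\le w(\theta)(1+k|\theta-\theta'|)^L$ for all $\theta,\theta'$.

The functions $p_t(y|\cdot)$ form a basis of the polynomials of total degree at most $t$. Each such polynomial $g$ therefore has a unique unbiased estimator $\hat g_t$, defined by $\sum_y\hat g_t(y)p_t(y|x)=g(x)$. We set $\hat g_\infty=g$.

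**Lemma 1.** *Let $g$ have degree at most $k$ in each variable, where $1\le k\le t/d<\infty$. Suppose that $|g(x(\theta))|\le w(\theta)$ with $w$ $k$-moderate. Then, with $C=C(d,L)$,*
$$|\hat g_t(y)|\le Ce^{Ck^2/t}\,w(\theta(y/t)),\qquad \sum_y\hat g_t(y)^2p_t(y|x)\le Ce^{Ck^2/t}\,w(\theta(x))^2 .$$

**Lemma 2.** *There is a power of two $A=A(d,L)$ with the following property. If $I(Ak)>0$, each trigonometric polynomial $T$ of degree at most $k$ in each variable has an unbiased estimator $\hat E_k(T)$ of $\int T\,dG^\circ$, linear in $T$. If $|T|\le w$ with $w$ $k$-moderate, then $\hat E_k(T)$ is a sum of independent terms bounded by $C\|w\|_\infty/I(Ak)$, and*
$$\operatorname{Var}\hat E_k(T)\le\frac C{I(Ak)}\int w^2\,dG^\circ .$$

*Proof.* Average $T$ and $w$ over the sign changes. This preserves $\int T\,dG^\circ$ and moderation, and does not increase $\int w^2dG^\circ$. The averaged polynomial equals $g(x(\theta))$, with $g$ of degree at most $k$ in each variable. Put
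$$\hat E_k(T)=\frac1{I(Ak)}\sum_{i:\,t_i\ge Ak}e^{-A^2k^2/t_i}\,\hat g_{t_i}(Y_i).$$
Both bounds follow from Lemma 1 when $A\ge d$ and $A^2$ exceeds its constant. ∎

### 3.3 Frequency bands and transport

Fix an even smooth function $\chi$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. For $i\ge1$, let $\Delta_i$ be the trigonometric polynomial with Fourier coefficients $\chi(2^{-i}\xi)-\chi(2^{1-i}\xi)$. Its frequencies lie in the *$i$-th band* $2^{i-2}\le|\xi|_\infty\le2^i$.

For a positive measure $P$ on $\mathbb T^d$, write $\Delta_iP=\Delta_i*P$, and define
$$\Lambda_i(z)=2^{id}(1+2^i|z|)^{-d-2},\qquad Q_j=[-\pi2^{-j},\pi2^{-j})^d,\qquad P_j(z)=2^{jd}P(z-Q_j).$$
Thus $P_j$ is the density of $P$ at scale $2^{-j}$.

By Poisson summation, a kernel with Fourier coefficients $m(2^{-i}\xi)$, where $m$ is a fixed smooth compactly supported function, is $O(\Lambda_i)$. We also have the elementary bounds
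$$\int\Lambda_i\,dz\lesssim1,\qquad\Lambda_i*\Lambda_i\lesssim\Lambda_i,\qquad\Lambda_i*P\lesssim\sum_{l=0}^i4^{l-i}P_l .\tag{6}$$

**Theorem 3.** *Let $q>1$ and $\eta=\min(q-1,1)$. There are $c_0>0$ and an integer $j_0$, depending only on $d$ and $q$, with the following property. For $J\ge1$ and functions $E=(E_1,\dots,E_J)$, put*
$$\Gamma(E,P)=\sum_{j=0}^{J+j_0}\int\Big(\sum_{i=1}^J2^{-iq-\eta|i-j|}\,\Lambda_i*|E_i|-c_02^{-jq}P_j\Big)_+dz .$$
*Then all probability measures $P,P'$ on $\mathbb T^d$ satisfy*
$$W_q^q(P,P')\lesssim2^{-Jq}+\Gamma\big((\Delta_iP-\Delta_iP')_{i\le J},\ P+P'\big).$$

**Lemma 3.** *Let $P$ be a probability measure. Put $u_j=\int\sqrt{P_j}\,dz$ for $j\ge0$, and $u_{-1}=1$. Then $1=u_0\ge u_1\ge\dots\ge0$, and, with $0/0=0$,*
$$\int\frac{P_i}{P_j}\,dz\lesssim1\quad(i>j),\qquad\int\sqrt{P_i}\;\mathbf 1\{P_i>2^{d+2}P_j\}\,dz\lesssim u_{i-1}-u_j\quad(i<j).$$

### 3.4 Jacobi needlets

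Here $d=1$ and $\mu$ is as in Theorem 2. Let $\psi_{j,u}$, $j\ge1$, $1\le u\le2^j$, be the needlets of Petrushev and Xu (2005), transported to $[0,1]$. Put
$$v_{j,u}=2^{-j}\Big(\frac u{2^j}\Big)^{2\alpha+1}\Big(\frac{2^j+1-u}{2^j}\Big)^{2\beta+1}.$$
We use the following facts, found in Section 3 and Theorems 3 to 6 of Willer (2009).

**(N1)** Together with the constant $1$, the needlets form a Parseval frame of $L^2(\mu)$. The needlet $\psi_{j,u}$ is a combination of Jacobi polynomials with degrees in $(2^{j-2},2^j)$.

**(N2)** For every $L$, $\ |\psi_{j,u}(x)|\le C_L\,v_{j,u}^{-1/2}(1+|2^j\theta(x)-\pi u|)^{-L}$.

**(N3)** For $1\le p\le\infty$, $\ \|\sum_uc_uv_{j,u}^{1/2}\psi_{j,u}\|_p\lesssim(\sum_uv_{j,u}|c_u|^p)^{1/p}$. The case $p=\infty$ follows from (N2). For $p=2$ the reverse inequality holds when the indices in the sum are at least $n_0$ apart, for a fixed integer $n_0$.

Write $c_{j,u}(f)=v_{j,u}^{-1/2}\int f\psi_{j,u}\,d\mu$. The ball $B^s_{\tau,r}(M)$ is defined by
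$$\Big\|\Big(2^{js}\Big(\sum_uv_{j,u}|c_{j,u}(f)|^\tau\Big)^{1/\tau}\Big)_{j\ge1}\Big\|_{\ell^r}\le M .$$
By duality, (N3) implies
$$\Big(\sum_uv_{j,u}|c_{j,u}(h)|^\tau\Big)^{1/\tau}\lesssim\|h\|_\tau.\tag{7}$$

## 4. Proof of the main results

### 4.1 Scheme of the proof

For the upper bounds we estimate each frequency band by Lemma 2. For the lower bounds we use Fano's inequality in the following form (Tsybakov, 2009). If $N\ge16$ equally likely hypotheses all have Kullback divergence at most $\frac14\log N$ from one distribution, then every decision rule, randomized or not, errs with probability at least $1/2$.

In Theorem 1 the hypotheses come from the next lemma.

**Lemma 4.** *Let $N\ge8$, and let $H\subset\mathbb R^N$ be a subspace of dimension at least $N/2$. Then $H\cap[-1,1]^N$ contains at least $2^{N/2}$ points at mutual Euclidean distances at least $\sqrt N/6$.*

*Proof.* Let $N'=\dim H$. By the theorem of Vaaler (1979), the section has $N'$-dimensional volume at least $2^{N'}$. A ball of radius $\sqrt N/6$ in $H$ has volume at most $(2\pi eN/(36N'))^{N'/2}<1$. A maximal separated set therefore has at least $2^{N'}$ points. ∎

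### 4.2 Upper bounds in Theorem 1

Take $L=d+2$ in Lemma 2, and write $P=G^\circ$. When $I(A2^i)>0$, put
$$\hat D_i(z)=\hat E_{2^i}(\Delta_i(z-\cdot)),\qquad s_i^2=\frac{2^{id}}{I(A2^i)}.$$
Lemma 2 with $w=C\Lambda_i(z-\cdot)$ gives
$$\mathbb E|\hat D_i(z)-\Delta_iP(z)|^2\lesssim s_i^2\,(\Lambda_i*P)(z).\tag{8}$$

In both cases below, $\hat G$ minimizes a criterion $\mathcal D(H)$, to within $2^{-Jq}$, over the probability measures $H$ on $S$. The criteria are convex and weakly continuous in $H$. Hence $\hat G$ can be chosen measurably in a countable dense set.

**The case $q=1$.** Let $J\ge1$ be the largest integer with $(A2^J)^d\le I(A2^J)$. If there is none, then $\sup_je_j\gtrsim1$ and the bound is trivial.

A 1-Lipschitz function $g$ is within $C2^{-J}$ of $\int g\,dz+\sum_{i\le J}\Delta_i*g$. Its Fourier coefficients satisfy $\sum_\xi|\xi|^2|g_\xi|^2\le1$. By duality and the Cauchy–Schwarz inequality,
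$$W_1(P,P')\lesssim2^{-J}+\Big(\sum_{i\le J}4^{-i}\|\Delta_iP-\Delta_iP'\|_2^2\Big)^{1/2}.$$
Put $\mathcal D(H)=(\sum_{i\le J}4^{-i}\|\hat D_i-\Delta_iH^\circ\|_2^2)^{1/2}$. By (5) and (8),
$$\mathbb EW_1(\hat G,G)\lesssim2^{-J}+\mathbb E\mathcal D(G)\lesssim2^{-J}+\Big(\sum_{i\le J}4^{-i}s_i^2\Big)^{1/2}.$$
For $i\le J$, the term $2^{-i}s_i$ is comparable to the $e_j$ with $2^j=A2^i$. The term $2^{-J}$ is comparable to the $e_j$ with $2^j=A2^{J+1}$. This proves the bound.

**The case $q>1$.** Put $e_*=\sup_je_j$, and let $J\ge1$ be the largest integer with $(A2^J)^{-q}>e_*$. Again the bound is trivial if there is none. For $2^j\le A2^J$, the minimum defining $e_j$ must be attained by its second term. Consequently
$$2^{-Jq}\asymp e_*,\qquad 2^{-iq}s_i\lesssim e_*\quad(i\le J).\tag{9}$$

Put $\mathcal D(H)=\Gamma((\hat D_i-\Delta_iH^\circ)_{i\le J},H^\circ)$. Since
$$\Gamma(E-E',P+P')\le\Gamma(E,P)+\Gamma(E',P'),$$
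Theorem 3 and (5) give $W_q^q(\hat G,G)\lesssim2^{-Jq}+\mathcal D(G)$. It remains to show that $\mathbb E\mathcal D(G)\lesssim e_*$.

Let $Z_j=\sum_{i=1}^J2^{-iq-\eta|i-j|}\Lambda_i*|\hat D_i-\Delta_iP|$. By the Cauchy–Schwarz inequality, (6), (8) and (9), we have pointwise
$$\mathbb EZ_j^2\lesssim e_*^2\sum_{i=1}^J2^{-\eta|i-j|}\sum_{l=0}^i4^{l-i}P_l\lesssim e_*^2\sum_{i=0}^J2^{-\eta|i-j|}P_i\lesssim e_*^2\,(U_j+V_j),$$
where
$$U_j=P_j+\sum_{j<i\le J}2^{-\eta(i-j)}P_i,\qquad V_j=\sum_{0\le i<j}2^{-\eta(j-i)}P_i\,\mathbf 1\{P_i>2^{d+2}P_j\}.$$

For $Z,b\ge0$ we have $\mathbb E(Z-b)_+\le\min\{(\mathbb EZ^2)^{1/2},\mathbb EZ^2/b\}$. Use the first bound where $V_j\ge U_j$, which includes the points where $P_j=0$, and the second bound elsewhere. This gives
$$\mathbb E(Z_j-c_02^{-jq}P_j)_+\lesssim e_*^2\,2^{jq}\frac{U_j}{P_j}+e_*\sqrt{V_j}.$$
Integrate, sum over $j\le J+j_0$, and apply Lemma 3:
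$$\mathbb E\mathcal D(G)\lesssim e_*^2\,2^{Jq}+e_*\sum_{l\ge1}2^{-\eta l/2}\sum_{j\ge l}(u_{j-l-1}-u_j).$$
The inner sum telescopes and is at most $l+1$. Since $\eta>0$, (9) yields $\mathbb E\mathcal D(G)\lesssim e_*$. ∎

### 4.3 Lower bound at one scale

We prove that $R_q\gtrsim e_j$ for all $q\ge1$ and $j\ge0$. Let $\mu$ be uniform on $S$, and fix a closed cube $Q$ in the interior of $S$. Put $k=2^j$ and $T=4k^2$.

**A reference distribution with gaps.** Divide $Q$ into $N=(Bk)^d$ equal cubes with centres $x_1,\dots,x_N$, where $B$ is a large fixed integer. Let $G_0$ be obtained from $\mu$ by moving the mass of each small cube to its centre. We claim that, for $B$ large enough,
$$\tfrac12K_t\mu\le K_tG_0\le2K_t\mu\qquad(t\le T).\tag{10}$$
Discarding trials is a Markov kernel, so it suffices to treat $t=T$.

For $x\in Q$, Pinsker's inequality gives
$$p_T(y|x)\le p_T(y\,|\,y/T)\,e^{-cT|x-y/T|^2}.$$
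If $y/T$ lies in a fixed interior neighbourhood of $Q$, Stirling's formula bounds the first factor by $CT^{-d/2}$. Otherwise half of the exponent supplies this factor. Moreover $|\nabla_x\log p_T(y|x)|\lesssim T|x-y/T|$. Hence
$$|\nabla_xp_T(y|x)|\lesssim T^{(1-d)/2}e^{-cT|x-y/T|^2}\qquad(x\in Q).$$
The small cubes have diameter $O(B^{-1}T^{-1/2})$. Integrating over them gives $|K_TG_0(y)-K_T\mu(y)|\lesssim B^{-1}T^{-d}$, with a constant independent of $B$. Since $K_T\mu(y)=\binom{T+d}d^{-1}\asymp T^{-d}$, (10) follows.

**Hypotheses.** For $\xi\in\mathbb R^N$, put $\sigma_\xi=\sum_u\xi_uG_0(\{x_u\})\delta_{x_u}$. The requirement that $\sigma_\xi$ annihilate the polynomials of degree less than $2k$ imposes at most $(2k)^d\le N/2$ linear conditions. Let $\xi$ range over the set given by Lemma 4 for this subspace. Define the probability measures
$$G_\xi=G_0+b\sigma_\xi,\qquad b=c\min\{1,(k^d/I(k))^{1/2}\}.$$

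**Separation.** Each $x_u$ is at distance $\gtrsim1/k$ from the rest of the support of $G_0$. Distinct hypotheses satisfy $|\xi-\xi'|_1\ge|\xi-\xi'|^2/2\ge N/72$. Every coupling must therefore move a mass $\gtrsim b$ over a distance $\gtrsim1/k$, so that
$$W_q^q(G_\xi,G_{\xi'})\gtrsim bk^{-q}\asymp e_j .$$

**Divergence.** Since $|\sigma_\xi|\le G_0$, each observation contributes at most $b^2$ to $\mathcal K(G_\xi,G_0)$. For $t>T$ this is $\lesssim b^2e^{-k^2/t}$.

For $t\le T$, the ratio $\lambda_l(t)/\lambda_l(T)$ is nonincreasing in $l\le T$. Also $|\sigma_\xi|_l=0$ for $l<2k$. Using (10), and (2) at both $t$ and $T$, we get
$$\chi^2(K_tG_\xi,K_tG_0)\le2b^2\sum_{l\ge2k}\lambda_l(t)|\sigma_\xi|_l^2\le2b^2\frac{\lambda_{2k}(t)}{\lambda_{2k}(T)}\sum_y\frac{K_T\sigma_\xi(y)^2}{K_T\mu(y)}\le8b^2\frac{\lambda_{2k}(t)}{\lambda_{2k}(T)} .$$
Here $-\log\lambda_{2k}(T)\le\sum_{u<2k}\frac{a+2u}{T-u}\le a+2$, with $a=d+1$. By (3),
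$$\mathcal K(G_\xi,G_0)\lesssim b^2I(k)\le c^2k^d.$$
For small $c$, Fano's inequality applies and gives $R_q\gtrsim e_j$. This completes the proof of Theorem 1 for $q>1$. ∎

### 4.4 Lower bound across scales for $q=1$

Let $J$ be the largest $j\ge0$ with $2^{jd}\le I(2^j)$. We have $\sum_{j>J}e_j^2\lesssim e_{J+1}^2$, so these scales are covered by Section 4.3. That section also covers the case where no such $J$ exists. Put
$$b_j=c\Big(\frac{2^{jd}}{I(2^j)}\Big)^{1/2},\qquad\Sigma^2=\sum_{j\le J}4^{-j}b_j^2 .$$
We must show that $R_1\gtrsim\Sigma$. The $b_j$ grow at least geometrically, so $\sum_{j\le J}b_j\lesssim c$.

**The prior.** Let $\Psi$ be the $d$-fold tensor power of a compactly supported $C^1$ orthonormal wavelet. Fix a large integer $j_1$. The number $N_j$ of translates $\Psi(2^{j+j_1}x-u)$, $u\in\mathbb Z^d$, supported in $Q$ is then comparable to $2^{jd}$ and at least $8\cdot2^{(j+1)d}$. Summing over these translates, put
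$$h_j(x)=b_j\sum_u\xi_{j,u}\Psi(2^{j+j_1}x-u).$$

Apply Lemma 4 to the subspace on which $h_j$ is orthogonal to the polynomials of degree less than $2^{j+1}$. Draw the vectors $\xi_j$ independently and uniformly from the resulting sets. Let $h=\sum_{j\le J}h_j$ and $G=(1+h)\mu$. For small $c$ we have $\sum_j\|h_j\|_\infty\le1/2$.

Let $\xi'$, $h'$, $G'$ be a draw from the posterior, conditionally independent of $\xi$ given the data. Then $\xi'$ has the same law as $\xi$, and every estimator satisfies
$$\mathbb EW_1(G,G')\le2\,\mathbb EW_1(\hat G,G).\tag{11}$$

With the other levels fixed, (4) gives $\mathcal K(G,G-h_j\mu)\lesssim b_j^2I(2^j)=c^22^{jd}$. By Fano's inequality, $\xi_j'\ne\xi_j$ with probability at least $1/2$. Different levels are orthogonal, so the function $g=\sum_j4^{-j}(h_j-h_j')$ satisfies
$$\mathbb E\int g\,(h-h')\,dx=\sum_j4^{-j}\,\mathbb E\|h_j-h_j'\|_2^2\gtrsim\Sigma^2 .\tag{12}$$

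**Moment bounds.** Integrating the wavelets in the first variable, we write $h_j=\operatorname{div}F_j$, where $F_j$ is supported in $Q$ and $|F_j|\lesssim2^{-j}b_j$. Also $4^{-j}|\nabla h_j|\lesssim2^{-j}b_j$. Put $F=\sum_j(F_j-F_j')$.

At each point, both $F$ and $\nabla g$ are differences of two identically distributed sums of independent bounded terms. After centring these sums, the fourth moment inequality gives
$$\mathbb E\|\nabla g\|_4^4\lesssim\Sigma^4,\qquad\mathbb E\|F\|_2^2\lesssim\Sigma^2 .$$

**Truncation.** We use Lipschitz truncation (Acerbi and Fusco, 1984). For each $\kappa>0$, there is a $C\kappa$-Lipschitz function $g_\kappa$ that equals $g$ wherever the Hardy–Littlewood maximal function of $|\nabla g|$ is at most $\kappa$.

The exceptional set has measure $\lesssim\kappa^{-4}\|\nabla g\|_4^4$, and $\nabla g_\kappa=\nabla g$ almost everywhere outside it. Hence $\|\nabla(g-g_\kappa)\|_2\lesssim\kappa^{-1}\|\nabla g\|_4^2$. Write $g=g_\kappa+(g-g_\kappa)$ and integrate the second term by parts:
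$$\int g\,(h-h')\,dx\lesssim\kappa\,W_1(G,G')+\kappa^{-1}\|\nabla g\|_4^2\,\|F\|_2 .$$
Together with (12), this yields $\Sigma^2\lesssim\kappa\,\mathbb EW_1(G,G')+\Sigma^3/\kappa$. Take $\kappa$ to be a large multiple of $\Sigma$. Then (11) gives $R_1\gtrsim\Sigma$, and Theorem 1 is proved. ∎

### 4.5 Proof of Theorem 2

Since $v_{j,u}\gtrsim2^{-jD}$, every $f\in\mathcal F$ has $|c_{j,u}(f)|\lesssim2^{-j(s-D/\tau)}$. Thus $\|f\|_\infty\lesssim1$, and the levels above $J$ contribute $O(2^{-J(s-D/\tau)})$ in uniform norm.

**Upper bound.** Put $\ell=\log(e+1/\rho)$, and choose $J\asymp\ell$ so that this remainder is $O(\rho)$. For $j\le J$, let
$$\hat c_{j,u}=v_{j,u}^{-1/2}\,\hat E_{2^j}(\psi_{j,u}\circ x),\qquad\sigma_{j,u}=(v_{j,u}I(A2^j))^{-1/2}.$$
For large $L$, the even extension of the envelope in (N2) is $2^j$-moderate and has bounded $L^2(\mu)$ norm. By Lemma 2, $\hat c_{j,u}$ is unbiased, and its variance and its summands are $O(\sigma_{j,u}^2)$.

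If $\sigma_{j,u}>1$, estimate the coefficient by zero. Otherwise Bernstein's inequality gives
$$\mathbb P(|\hat c_{j,u}-c_{j,u}|>z\sigma_{j,u})\le2e^{-cz}\qquad(z\ge1),$$
and we apply soft thresholding at the level $\vartheta=B\ell\sigma_{j,u}$, with $B$ large. The resulting error is at most $\min(|c_{j,u}|,2\vartheta)+(|\hat c_{j,u}-c_{j,u}|-\vartheta)_+$. In both cases the estimate $\tilde c_{j,u}$ satisfies
$$\mathbb E|\tilde c_{j,u}-c_{j,u}|^p\lesssim\ell^p\min(|c_{j,u}|,\sigma_{j,u})^p+\rho^p .$$

Split level $j$ into $O(\ell)$ groups, on each of which $\min(u,2^j+1-u)$ lies in a dyadic interval $[l,2l)$ and the nearest endpoint is the same. On such a group, $v_{j,u}$ is comparable to the $v$ of (1) with $k=A2^j$. The $m$-th largest coefficient in the group is $\lesssim k^{-s}(mv)^{-1/\tau}$. Therefore
$$\sum_{u\in\text{group}}v_{j,u}\min(|c_{j,u}|,\sigma_{j,u})^p\lesssim\sum_{m\le l}\frac{\rho^p}m\lesssim\ell\rho^p .$$
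By (N3), each level has risk $\lesssim\ell^{p+2}\rho^p$. Minkowski's inequality over the $J$ levels gives the bound $\ell^{2p+2}\rho^p$.

Now let $p\le\min(2,\tau)$, and put $\rho_0=\sup_k\min\{\sqrt{k/I(k)},k^{-s}\}$. Taking $m=l=k$ in (1) shows that $\rho_0\le\rho$. Let $J\ge1$ be the largest integer with $(A2^J)^{-s}>\rho_0$; if there is none, the estimator $1$ suffices.

Keep all the $\hat c_{j,u}$ with $j\le J$. The stochastic error has expected squared $L^2$ norm $\lesssim2^J/I(A2^J)\lesssim\rho_0^2$. The bias has $L^\tau$ norm $\lesssim2^{-Js}\lesssim\rho_0$. So $R(\mathcal F,p)\lesssim\rho_0^p$, and the lower bound below then shows that $\rho\asymp\rho_0$.

**Lower bound.** The hypotheses are combinations of separated needlets, as in Willer (2009). Fix $m,l,k$ in (1), with $\gamma=\alpha$; the other endpoint is symmetric. Let $j$ be minimal with $2^j\ge Bk$, where $B$ is a large constant. Choose a set $U$ of $m'=32\lceil m\rceil$ indices that are $n_0$ apart, comparable to $l$, and at most $2^{j-1}$. Then $v_{j,u}\asymp v$ on $U$.

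By the Varshamov–Gilbert lemma, there are at least $2^{m'/8}$ words $\omega\in\{0,1\}^U$ at mutual Hamming distances at least $m'/8$. Put
$$h_\omega=b\sum_{u\in U}\omega_uv_{j,u}^{1/2}\psi_{j,u},\qquad b=c\min\Big\{\frac1{\sqrt{vI(k)}},\ \frac{k^{-s}}{(mv)^{1/\tau}}\Big\}.$$

By (N3), $\|h_\omega\|_z\lesssim b(mv)^{1/z}$ for $1\le z\le\infty$. Since $s>D/\tau$, we have $b\le c$, so $1+h_\omega$ is a density for small $c$. By (N1), only the levels $j-1,j,j+1$ carry coefficients of $h_\omega$. Thus (7) shows that $1+h_\omega\in\mathcal F$ for small $c$.

For distinct words, the reverse inequality in (N3) gives $\|h_\omega-h_{\omega'}\|_2^2\gtrsim b^2mv$. Hölder's inequality, with the upper bound for the exponent conjugate to $p$, then gives
$$\|h_\omega-h_{\omega'}\|_p\gtrsim b(mv)^{1/p}.$$
Finally, $2^{j-2}\ge2k$, so (4) yields $\mathcal K((1+h_\omega)\mu,\mu)\lesssim I(k)b^2mv\le c^2m$. Fano's inequality gives $R(\mathcal F,p)\gtrsim b^pmv$. Taking the supremum over the parameters completes the proof. ∎

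## 5. Appendix

### Proof of Lemma 1

**Step 1: derivatives of $g$.** Fix $x\in S$, and put $\theta=\theta(x)$ and $\sigma_m=\sqrt{x_m(1-x_m)}=\frac12\sin\theta_m$. We show that every multi-index $\mathbf b$ satisfies
$$\sigma^{\mathbf b}|\partial^{\mathbf b}g(x)|\le C(C_1k)^{|\mathbf b|}\,w(\theta).\tag{13}$$

Let $\Phi$ have a smooth compactly supported Fourier transform equal to $1$ on $[-1,1]^d$. The trigonometric polynomial $T=g\circ x$ satisfies
$$T(\theta+\zeta)=\int_{\mathbb R^d}T(\theta-u/k)\,\Phi(u+k\zeta)\,du\qquad(\zeta\in\mathbb C^d).$$
The Paley–Wiener estimate gives $|\Phi(u+k\zeta)|\lesssim(1+|u|)^{-L-d-1}e^{Ck|\zeta|}$. By moderation,
$$|T(\theta+\zeta)|\lesssim w(\theta)e^{Ck|\zeta|}.$$

Next, for $z\in\mathbb C$ we solve $\sin^2((\theta_m+\zeta_m)/2)=x_m+\sigma_mz$ with $|\zeta_m|\le C|z|$. If $\sigma_m=0$, take $\zeta_m=0$. Otherwise we need $e^{i(\theta_m+\zeta_m)}$ to be a root of
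$$\omega^2-2(\cos\theta_m-z\sin\theta_m)\,\omega+1 .$$
At $\omega=e^{i\theta_m}$ this polynomial has modulus $2|z|\sin\theta_m$. The roots have product $1$, so one of them lies in the closed lower half-plane, at distance at least $\sin\theta_m$ from $e^{i\theta_m}$. The other is therefore within $2|z|$ of $e^{i\theta_m}$.

This gives $|\zeta_m|\le4|z|$ when $|z|\le1/4$. When $|z|>1/4$, both roots have modulus between $(3+2|z|)^{-1}$ and $3+2|z|$, so we may take $|\zeta_m|\le\pi+\log(3+2|z|)\lesssim|z|$.

It follows that $|g((x_m+\sigma_mz_m)_m)|\lesssim w(\theta)e^{Ck|z|}$ on $\mathbb C^d$. Cauchy's inequality with radii $\mathbf b_m/k$ proves (13).

**Step 2: the pointwise bound.** Write the counts as $y=\sum_{u\le t}B_u$, where each trial $B_u$ is zero or a coordinate vector. For a fixed centre $x$, expand
$$\prod_{u\le t}(1+\langle z,B_u-x\rangle)=\sum_{\mathbf b}c_{\mathbf b}(y,x)\,z^{\mathbf b}.$$
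Under the parameter $x'$, the left side has mean $(1+\langle z,x'-x\rangle)^t$. Compare coefficients and use Taylor's formula and the uniqueness of $\hat g_t$. For all $x$ and $y$ this gives
$$\hat g_t(y)=\sum_{|\mathbf b|\le t}\frac{c_{\mathbf b}(y,x)\,\partial^{\mathbf b}g(x)}{t(t-1)\cdots(t-|\mathbf b|+1)} .\tag{14}$$

We choose $x=y/t$. Then $\sum_u(B_u-x)=0$ and $\sum_u(B_{u,m}-x_m)^2=t\sigma_m^2$. Since $|1+\omega|\le\exp(\operatorname{Re}\omega+|\omega|^2/2)$, the product has modulus at most $\exp(\frac{dt}2\sum_m\sigma_m^2|z_m|^2)$. By Cauchy's inequality, for every $R>0$,
$$|c_{\mathbf b}(y,y/t)|\le\sigma^{\mathbf b}R^{-|\mathbf b|}\exp(d^2tR^2/2).$$
This also holds if some $\sigma_m=0$, since the product is then independent of $z_m$.

The denominator in (14) is at least $(t/e)^{|\mathbf b|}$. Take $R=2eC_1k/t$. By (13), the term of index $\mathbf b$ is at most $C2^{-|\mathbf b|}e^{Ck^2/t}w(\theta(y/t))$. Summation proves the first assertion.

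**Step 3: the second moment.** Two Bernoulli laws whose angles differ by $u$ have Hellinger affinity $\cos(u/2)$. Their Kullback divergence is therefore at least $-2\log\cos(u/2)\ge u^2/4$. By Chernoff's bound, each coordinate of $\theta(Y/t)-\theta(x)$ exceeds $u$ in modulus with probability at most $2e^{-tu^2/4}$. Moderation now gives
$$\mathbb E_x\,w(\theta(Y/t))^2\lesssim(1+k^2/t)^Lw(\theta(x))^2,$$
and the second assertion follows from the first. ∎

### Proof of Theorem 3

**Step 1: potentials with a margin.** By Kantorovich duality there are continuous functions $\varphi,\psi$ with $\psi(y)-\varphi(x)\le|x-y|^q$ and $W_q^q(P,P')=\int\psi\,dP'-\int\varphi\,dP$. Put
$$\varphi_1(z)=\min_x\{\varphi(x)+2^q|x-z|^q\},\qquad\psi_1(z)=\max_y\{\psi(y)-2^q|y-z|^q\}.$$
These functions are Lipschitz, with $\varphi_1\le\varphi$ and $\psi_1\ge\psi$. Let $x_z$ and $y_z$ attain the extrema. Since $|x_z-y_z|^q\le2^{q-1}(|x_z-z|^q+|y_z-z|^q)$,
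$$\varphi_1(z)-\psi_1(z)\ge2^{q-1}(|x_z-z|^q+|y_z-z|^q).\tag{15}$$

Define
$$\delta=(\varphi_1-\psi_1+2^{-Jq})^{1/q},\qquad g_0=(\varphi_1+\psi_1)/2 .$$
Then
$$W_q^q(P,P')\le2^{-Jq}+\int g_0\,d(P'-P)-\frac12\int\delta^q\,d(P+P').\tag{16}$$
Since $W_q^q\ge0$, we have $\max\psi\ge\min\varphi$. It follows that $2^{-J}\le\delta\le C$.

By (15), $|x_z-z|\le\delta(z)$. Using $x_z$ as a competitor at $z'$, we get
$$\varphi_1(z')-\varphi_1(z)\le2^q\big[(\delta(z)+|z-z'|)^q-\delta(z)^q\big].$$
Exchange $z$ and $z'$, and use the continuity of $\delta$. The local Lipschitz constant of $\varphi_1$ at $z$ is then at most $q2^q\delta(z)^{q-1}$. The same bound holds for $\psi_1$, hence for $g_0$. By the chain rule, $\delta$ is $2^{q+1}$-Lipschitz.

**Step 2: smoothing at the scale $\delta$.** Fix a small $\kappa=\kappa(d,q)$. The function $\delta$ varies by a factor at most two on each ball $B(z,4\kappa\delta(z))$. Choose a maximal family of disjoint balls $B(z_a,\kappa\delta(z_a)/4)$. Their triples cover $\mathbb T^d$, and the balls $B_a=B(z_a,\kappa\delta(z_a))$ have bounded overlap.

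Take a smooth partition of unity $(\omega_a)$ subordinate to $(B_a)$, with $|\nabla^l\omega_a|\le C_l\,\delta(z_a)^{-l}$. Put $g=\sum_ag_0(z_a)\omega_a$.

On $B_a$ we have $|g_0-g_0(z_a)|\le C\kappa\delta^q$, with $C$ independent of $\kappa$. Hence $|g-g_0|\le\delta^q/4$ for small $\kappa$. Since the derivatives of $\sum_a\omega_a$ vanish, we also have $|\nabla^lg|\le C_l\,\delta^{q-l}$ for $l\ge1$. From (16),
$$W_q^q(P,P')\le2^{-Jq}+\sum_{i\ge1}\Big|\int gE_i\,dz\Big|-\frac14\int\delta^q\,d(P+P'),\qquad E_i=\Delta_iP-\Delta_iP' .\tag{17}$$

**Step 3: one band.** Let $\mathcal L$ be the Laplacian, and fix an integer $N\ge q/2$. For $l\in\{0,N\}$, put $F_l=\nabla\mathcal L^{-l-1}E_i$. Because $E_i$ has its frequencies in the $i$-th band,
$$|F_l|\lesssim2^{-i(2l+1)}\Lambda_i*|E_i| .$$

We have $\int gE_i\,dz=-\sum_a\int\omega_a\nabla g\cdot F_0\,dz$. If $2^i\delta(z_a)\le1$, bound the term of index $a$ directly. Otherwise write $F_0=\mathcal L^NF_N$, integrate by parts, and use $|\mathcal L^N(\omega_a\nabla g)|\lesssim\delta^{q-1-2N}$. By bounded overlap,
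$$\Big|\int gE_i\,dz\Big|\lesssim\int2^{-i}\delta^{q-1}\min\{1,(2^i\delta)^{-2N}\}\ \Lambda_i*|E_i|\,dz.\tag{18}$$

Since $\delta\ge2^{-J}$ and $\|E_i\|_1\lesssim1$, the right side is $O(2^{-Jq}2^{-(i-J)(2N+1)})$ for $i>J$. These bands contribute $O(2^{-Jq})$ in total.

**Step 4: the margin.** Let $j(z)$ be the integer such that the diameter of $Q_{j(z)}$ lies in $(\kappa\delta(z)/2,\kappa\delta(z)]$. For small $\kappa$, we have $0\le j(z)\le J+j_0$ with $j_0=j_0(d,q)$, and $2^{-j(z)}\asymp\delta(z)$. Considering $i\le j(z)$ and $i>j(z)$ separately, we see that the weight in (18) is $\lesssim2^{-iq-\eta|i-j(z)|}$.

If $z-y\in Q_{j(z)}$, then $\delta(z)\asymp\delta(y)$ and $|z-y|\lesssim\delta(y)$. By Fubini's theorem,
$$\int2^{-j(z)q}P_{j(z)}(z)\,dz\lesssim\int\delta^q\,dP,$$
and likewise for $P'$. Thus, for a small enough $c_0$, (17) gives
$$W_q^q(P,P')\le C2^{-Jq}+C\int\Big(\sum_{i=1}^J2^{-iq-\eta|i-j(z)|}(\Lambda_i*|E_i|)(z)-c_02^{-j(z)q}(P+P')_{j(z)}(z)\Big)dz .$$
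Bound the integrand by the sum of its positive parts over all possible values of $j(z)$. ∎

### Proof of Lemma 3

Let $i>j$. If $z-y\in Q_i$, then $P_j(z)\ge2^{-d}P_{j+1}(y)$. By Fubini's theorem,
$$\int\frac{P_i}{P_j}\,dz\le2^d\int\frac{dP(y)}{P_{j+1}(y)} .$$
Partition the torus into $2^{(j+2)d}$ translates of $Q_{j+2}$. On each such cube $Q'$ we have $P_{j+1}\ge2^{(j+1)d}P(Q')$. The last integral is therefore at most $2^d$, which proves the first bound.

Now let $0\le l<j$. Partition $Q_l$ into translates of $Q_j$, and let $\operatorname{av}_y$ denote the average over their centres $y$. Then $P_l(z)=\operatorname{av}_yP_j(z-y)$. Expanding the square shows that
$$u_l-u_j=\operatorname{av}_y\int\frac{\big(\sqrt{P_l(z+y)}-\sqrt{P_j(z)}\big)^2}{2\sqrt{P_l(z+y)}}\,dz .\tag{19}$$
In particular $(u_j)$ is nonincreasing, and $u_0=1$ because $P_0=1$.

For $1\le i<j$, apply (19) with $l=i-1$. A proportion $2^{-d}$ of the centres lies in $Q_i$, and for these $P_{i-1}(z+y)\ge2^{-d}P_i(z)$. Where $P_i(z)>2^{d+2}P_j(z)$, the integrand for such a centre is at least
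$$\tfrac18\sqrt{P_{i-1}(z+y)}\ge2^{-3-d/2}\sqrt{P_i(z)} .$$
This proves the second bound for $i\ge1$.

For $i=0$, apply (19) with $l=0$. The integrand is at least $1/8$ where $P_j<1/4$, and the bound follows. ∎
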